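# Minimax Regret for Contextual Stochastic Shortest Path with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In Contextual Stochastic Shortest Path (CSSP), an adversary opens each of $K$ episodes with a context that selects unknown losses and dynamics, and the learner acts until it reaches a goal. Regret bounds were known only for linear dependence on the context, and they grow as $K^{2/3}$ unless all losses are bounded away from zero. We allow an arbitrary function class $\mathcal F$ and give OR-CSSP, an efficient reduction to online log-loss regression. If the regression oracle has regret $\mathcal R$, the leading term of our regret is $O\big(B_\star\sqrt{|S||A|K(\mathcal R+\log(1/\delta))}\big)$ with probability $1-\delta$. Here $S$ and $A$ are the states and actions, and $B_\star$ bounds the optimal expected loss. Losses may be zero, and the algorithm knows neither $B_\star$ nor the time the optimal policy needs to reach the goal. A matching lower bound shows that, for sufficiently large finite classes and $K$, the minimax regret is $\Theta\big(B_\star\sqrt{|S||A|K\log|\mathcal F|}\big)$. This rate is tight up to a universal constant and has no dependence on hitting times or on the smallest loss.

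## 1 Introduction

A stochastic shortest path (SSP) problem asks a learner to reach a goal state at the least expected total loss. It contains finite-horizon and discounted Markov decision processes (MDPs) as special cases. In the contextual version, every episode comes with side information that determines which SSP is played. Contexts need not repeat, so the learner must generalize across them.

Polikar and Cohen (2025) introduced this problem for losses and dynamics that are linear in a $d$-dimensional context. They proved regret $\widetilde O(K^{2/3}d^{2/3}|S||A|^{1/3}B_\star^2T_\star)$, where $T_\star$ bounds the expected hitting time of the optimal policy. When all losses exceed $\ell_{\min}>0$, they obtained $\widetilde O(d\sqrt{|S|^3|A|B_\star^3K/\ell_{\min}})$. They left open whether non-linear classes can be handled, and suggested regression oracles as a route.

We answer this question at the optimal rate, with the following results.

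- **A reduction for every class (Theorem 4.1).** Any online log-loss oracle with sublinear regret $\mathcal R$ yields regret $O(B_\star\sqrt{|S||A|K\beta}+B_\star|S||A|\beta)$, where $\beta=\mathcal R+\log(6/\delta)$, plus a term proportional to a freely chosen accuracy parameter.
- **The minimax rate (Corollary 4.1.1 and Theorem 4.2).** For finite classes the extra term disappears, and the leading term is optimal up to a universal constant.
- **Linear CSSP (Corollary 4.1.2).** The $K^{2/3}$ rate improves to $\sqrt K$. The leading term scales as $B_\star\sqrt d$ and has no polynomial dependence on $T_\star$ or $1/\ell_{\min}$.

There are three obstacles. First, a general class has no notion of a "known" state-action pair, which is the usual tool for showing that episodes end. We cut episodes at random times and control the loss by a stopped change of measure.

Second, a pair may be reached rarely and then played very many times. Expected visit counts therefore do not measure how much an episode reveals. We construct $|S||A|$ nearly greedy policies that together detect any model error visible to any other nearly greedy policy, however long the trajectories are (Lemma 4).

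Third, an online oracle changes its predictions after every step, so it does not supply a model to plan in. Freezing it for a whole trajectory can multiply its error by the trajectory's length. Instead, we rehearse the trajectory against the oracle and extract Markov models by a voting rule that loses only a constant factor (Lemma 6).

The reduction evaluates the oracle on simulated data, so one must be able to copy the oracle's state. We do not claim that the lower-order term is optimal, or that the linear corollary is optimal in $|S|$ and $|A|$.

### 1.1 Additional related work

Regret in a single SSP was first studied by Tarbouriech et al. (2020). The tabular rate is $\widetilde\Theta(B_\star\sqrt{|S||A|K})$ (Rosenberg et al., 2020; Cohen et al., 2021; Tarbouriech et al., 2021). Vial et al. (2022), Min et al. (2022) and Di et al. (2023) treat a single SSP with linear structure.

Contextual MDPs are due to Hallak et al. (2015). Foster and Rakhlin (2020) reduced contextual bandits to online regression. For adversarial contexts and a fixed horizon $H$, the efficient reductions of Levy et al. (2023) and Foster et al. (2021) scale as $H^{5/2}$ and $H^2$, as compared by Levy et al. (2026). The latter paper obtains linear dependence on $H$, with a lower bound matching up to logarithms, for i.i.d. contexts and offline oracles. These results need a bounded horizon. Theorem 4.1 applies to layered finite-horizon MDPs with $B_\star\le H$.

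We borrow several ideas. Charging a terminal cost for an unfinished trajectory follows Cohen et al. (2021), and random termination appears in Chen et al. (2022). Measuring error by the Hellinger distance between trajectory laws, and exploring with a policy cover of an estimated model, follow Foster et al. (2021). In their terms, Lemma 5 is a horizon-free bound on the decision-estimation coefficient. First reaching a pair and then revisiting it is an idea of Zhang et al. (2022). Lemma 2 is a discrete form of classical Hellinger-process estimates (Jacod and Shiryaev, 2003). The voting rule adapts the cancellation idea of Boyer and Moore (1991). The lower bound embeds the bandit construction of Ito (2024) and Chase et al. (2025).

## 2 Preliminaries

We write $a\lesssim b$ for $a\le Cb$, where $C$ denotes a universal constant that may change between lines. Logarithms are natural.

### 2.1 Stochastic Shortest Path (SSP)

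An SSP has finite sets $S$ and $A$ of states and actions, and a goal $g\notin S$. Put $Z=S\times A$ and $D=|S||A|$. Playing $z\in Z$ produces a loss in $[0,1]$ and a next state in $S\cup\{g\}$, whose joint law depends only on $z$.

A stationary deterministic policy is *proper* if it reaches $g$ almost surely from every state. We let $V^\star(s)$ be the least expected total loss of a proper policy started at $s$.

### 2.2 Hellinger distance

For distributions on a countable set, let $h(p,q)=\|\sqrt p-\sqrt q\|_2$. This is a metric, and $h^2(p,q)=2-2\sum\sqrt{pq}\le2$. Applying the same map to both distributions cannot increase it. Every event $\mathcal A$ satisfies
$$p(\mathcal A)\le 2q(\mathcal A)+2h^2(p,q).\tag{1}$$

**Theorem 2.1** (Foster et al., 2024, Lemma D.2). *If $P$ and $P'$ are laws of a sequence $(u_1,\dots,u_n)$, given by conditional distributions, then*
$$h^2(P,P')\le 7\,\mathbb E_P\sum_{i=1}^n h^2\big(P(\cdot\mid u_{<i}),P'(\cdot\mid u_{<i})\big).$$

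Letting $n\to\infty$ extends this to sequences that terminate almost surely under both laws.

## 3 Problem Setup: Adversarial CSSP with a General Function Class

Each context $c$ in an arbitrary set $\mathcal C$ specifies an SSP on $(S,A,g)$, with optimal value $V_c^\star$.

**Interaction protocol.** For $k=1,\dots,K$:

1. An adversary, who sees the entire past, reveals a context $c_k$ and an initial state $s^k_{\rm init}$.
2. The learner acts in the SSP of $c_k$ until it reaches $g$, observing each loss and next state.

After observing a loss $\ell_t$, our learner draws $y_t\sim\mathrm{Bernoulli}(\ell_t)$. The *outcome* of the step is $o_t=(y_t,s_{t+1})$, an element of $\mathcal O=\{0,1\}\times(S\cup\{g\})$. Let $f^\star(\cdot\mid c,z)$ be its law.

**Assumption 1.** Every context has a proper policy. For all $c$ and $s$, we have $V_c^\star(s)\le B_\star$, where $B_\star\ge1$, and a proper policy attaining $V^\star_c(s)$ has expected hitting time at most $T_\star$ from $s$.

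**Assumption 2.** $f^\star$ belongs to a class $\mathcal F$ of maps from $\mathcal C\times Z$ to distributions on $\mathcal O$.

An *oracle* maps a sequence of examples $(c_i,z_i,o_i)_{i<t}$ and a query $(c_t,z_t)$ to a distribution $q_t$ on $\mathcal O$. Its predictions need not come from $\mathcal F$.

**Assumption 3.** For a known nondecreasing function $\mathcal R\ge0$ with $\mathcal R(T)=o(T)$, every sequence of examples and every $f\in\mathcal F$ satisfy
$$\sum_{t=1}^T\log\frac1{q_t(o_t)}\le\sum_{t=1}^T\log\frac1{f(o_t\mid c_t,z_t)}+\mathcal R(T).$$

If the loss and the next state are independent given $(c,z)$, one can multiply the predictions of two separate oracles. Their regrets add.

**Learning formulation.** With $T$ the total number of steps, the regret is
$$R_K=\sum_{t=1}^T\ell_t-\sum_{k=1}^KV^\star_{c_k}(s^k_{\rm init}).$$
It is infinite if some episode does not end. We let $\ell_{\min}\ge0$ be any lower bound on the realized losses.

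## 4 Algorithm and Main Result

*Oracle Rehearsal for CSSP* (OR-CSSP, Algorithm 1) has three components.

**Intervals.** Episodes are split into intervals. An interval has a starting state $s_1$ and parameters $B\ge2$, $\eta\in(0,\frac12]$ and $\epsilon\in(0,1]$. At each state the learner makes a *decision*: it either plays an action or *quits*.

A played step is charged $x_t=(y_t+\epsilon)/B\in(0,1]$, and a coin with heads probability $\eta x_t$ is tossed. If the new state is $g$, the interval ends. Otherwise, heads forces the learner to quit. The *cost* of the interval is
$$X=\sum_tx_t+\mathbb 1\{\text{the interval ends by a voluntary or forced quit}\}.$$
Quitting is only bookkeeping: the next interval starts from the current state.

An *environment* $E$ assigns an outcome distribution $E_t$ to each history and current pair. A *model* $M$ is an environment that depends only on the current pair $z$, and we write its distribution as $M(z)$. Policies may be randomized and history dependent.

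Each step ends the interval with probability at least $\eta\epsilon/B$. So a policy $\pi$ and an environment $E$ induce a law $\mathbb P_E^\pi$ on finite trajectories. It equals $\prod_tE_t(o_t)$ times a factor that does not depend on $E$. We write
$$H_\pi(E,F)=h(\mathbb P^\pi_E,\mathbb P^\pi_F).$$

In a model $M$, let $V_M(s)\in[0,1]$ be the least expected cost from $s$. The *gap* of a decision at $s$ is the expected cost of making it and then continuing optimally, minus $V_M(s)$. Gaps are nonnegative, and a *greedy* policy makes only decisions of gap zero. By the Bellman equations,
$$\Gamma_M(\pi):=\mathbb E_M^\pi X-V_M(s_1)$$
is the expected sum of the gaps of the decisions of $\pi$.

**Exploration policies.** Fix a model $\widehat M$ and a pair $z$, and let $N_z$ count the plays of $z$ in the interval. Define
$$p_z=\max_{\pi:\,\Gamma_{\widehat M}(\pi)\le\eta}\mathbb P^\pi_{\widehat M}(N_z\ge1),\qquad v_z=\max_{\pi:\,\Gamma_{\widehat M}(\pi)\le\eta}\mathbb E^\pi_{\widehat M}N_z.\tag{2}$$

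When termination has uniformly positive probability at each step, the expected decision counts of all policies form the usual flow polytope. Each of its points is attained by a stationary randomized policy (Altman, 1999). Thus $v_z$ is the value of a linear program and has a stationary maximizer $\sigma_z$. For $p_z$, solve the same program, with the same gaps, in the process that stops when $z$ is played. Continuing greedily after that play gives a maximizer $\rho_z$.

If $p_z=0$, let $\pi_z$ be greedy. Otherwise put $n_z=\lfloor v_z/p_z\rfloor\ge1$ and define $\pi_z$ in three stages:

1. Follow $\rho_z$ until $z$ has been played once.
2. Follow $\sigma_z$ until $z$ has been played $n_z$ times in total.
3. Act greedily for $\widehat M$.

**Rehearsal.** At the start of an interval, the oracle defines an environment $Q$. Its distribution $q_t$ is the oracle's prediction given all real examples so far, followed by the interval's trajectory so far. The learner can simulate $Q$ on a copy of the oracle.

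To extract models from simulations, we keep for each $z$ a list of weighted balls in the metric $h$. Two balls *conflict* if the distance between their centers exceeds the sum of their radii. The voting rule has two operations.

- **Predict.** Set $\widehat M(z)$ to the center of a ball of least radius in list $z$, or to the uniform distribution if the list is empty.
- **Update** on a sequence $(z_t,q_t)_t$. Let $d_t=h(q_t,\widehat M(z_t))$. For each $t$ with $d_t>0$, add to list $z_t$ a ball with center $q_t$, radius $d_t/10$ and weight $d_t^2/\max\{1,\sum_ud_u^2\}$. Then, while a list contains two conflicting balls, subtract the smaller of their weights from both and delete balls of weight zero.

---

**Algorithm 1: OR-CSSP** ($C_0$ is a sufficiently large universal constant)

**Input:** $K$, $\delta\in(0,1)$, $\epsilon\in(0,1]$, and an oracle with regret bound $\mathcal R$.

**Initialize:** $\beta\gets\log(6/\delta)$, $B\gets2$, quit counter $G\gets0$.

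In each episode, repeat until the goal is reached:

1. Let $t$ be the total number of real steps so far. While $\mathcal R(t)>\beta$, set $\beta\gets2\beta$, $B\gets2$, $G\gets0$.
2. Set $L=\lceil K+C_0D\beta\rceil$, $\ \eta=\sqrt{D\beta/L}$, and $J=\big\lceil (D/\eta)^2\log\frac{DB}{\eta\epsilon}\big\rceil$.
3. Empty the lists. For $j=1,\dots,J$:
   - Predict $\widehat M_j$. Draw $z$ uniformly from $Z$, and let $\pi^j$ be the policy $\pi_z$ for $\widehat M_j$ and the current state.
   - Simulate one interval of $\pi^j$ in $Q$, on a fresh copy of the oracle. Update the lists on its pairs and predictions.
4. Draw $j$ uniformly from $\{1,\dots,J\}$ and play one real interval with $\pi^j$. Give its examples to the oracle in order.
5. If the interval ended by a quit, increment $G$. If $G=L$, set $B\gets2B$ and $G\gets0$.

---

**Theorem 4.1.** *Under Assumptions 1–3, with probability at least $1-\delta$, Algorithm 1 completes all $K$ episodes. On the same event, with $T$ the total number of steps and $\beta_T=\mathcal R(T)+\log(6/\delta)$,*
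$$R_K\lesssim B_\star\sqrt{|S||A|K\beta_T}+B_\star|S||A|\beta_T+\epsilon T_\star\big(K+|S||A|\beta_T\big),$$
$$T\lesssim\frac{(B_\star+\epsilon T_\star)(K+|S||A|\beta_T)}{\ell_{\min}+\epsilon}.$$

**Prior knowledge and the choice of $\epsilon$.** The algorithm is not given $B_\star$, $T_\star$ or $\ell_{\min}$. Decreasing $\epsilon$ can worsen the regret bound only through the argument of $\mathcal R$. This costs a logarithmic factor for parametric classes and nothing for finite ones.

**Corollary 4.1.1** (Finite classes). *For every finite $\mathcal F$, there are an oracle and a context-dependent choice of $\epsilon$, both determined by $\mathcal F$ and $K$, such that with probability at least $1-\delta$,*
$$R_K\lesssim B_\star\sqrt{|S||A|K\log\frac{6|\mathcal F|}{\delta}}+B_\star|S||A|\log\frac{6|\mathcal F|}{\delta}.$$

In linear CSSP, contexts lie in the probability simplex of $\mathbb R^d$. Mean losses and transition probabilities are linear in the context, and the loss and next state are drawn independently.

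**Corollary 4.1.2** (Linear CSSP). *Fix a constant $p\ge0$ and take $\epsilon=(d|S|^3|A|^2K^{p+1})^{-1}$. There is an oracle for linear CSSP such that with probability at least $1-\delta$,*
$$R_K=\widetilde O\Big(B_\star\sqrt{d|S|^3|A|^2K}+B_\star d|S|^3|A|^2+T_\star K^{-p}\Big),$$
*where $\widetilde O$ hides logarithms of $K,d,|S|,|A|,B_\star,T_\star$ and $1/\delta$.*

When $\ell_{\min}>0$, the ratio of this leading term to that of Polikar and Cohen (2025) is $\sqrt{|A|\ell_{\min}/(dB_\star)}$, up to logarithms.

The next result shows that the leading terms of Theorem 4.1 and Corollary 4.1.1 cannot be improved in general.

**Theorem 4.2.** *Let $|S|,|A|\ge2$, with $D=|S||A|$ larger than a universal constant. Let $B_\star\ge1$, $N\ge D^2$ and $K\ge D\log N$. There are a class with $|\mathcal F|\le N$, whose members satisfy Assumption 1 with this $B_\star$, and an adversary with the following property. For every learner, some $f^\star\in\mathcal F$ gives*
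$$R_K\gtrsim B_\star\sqrt{|S||A|K\log N}$$
*with probability at least $1/2$.*

**Computational complexity.** A real interval uses $J$ simulations. Each solves three linear programs of size polynomial in $D$, one for $V_{\widehat M}$ and two for (2). Each makes at most $B/(\eta\epsilon)$ oracle calls in expectation, by Lemma 1. Every cancellation deletes a ball, so the lists are maintained in polynomial time. On the event of Theorem 4.1, $B<32(B_\star+\epsilon T_\star)$ throughout. The number of intervals and the expected work for each are then polynomial in $D$, $K$, $B_\star+\epsilon T_\star$, $\beta_T$ and $1/\epsilon$.

### 4.1 Regret analysis

We first analyze one interval, with $s_1,B,\eta,\epsilon$ fixed. The following three lemmas are proved in Appendix A.1.

**Lemma 1** (Moments).

1. *For any environment and policy, the expected remaining cost given any history is at most $2/\eta$. The expected number of steps is at most $B/(\eta\epsilon)$.*
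2. *In a model $M$, $\ \mathbb E_M^\pi X^2\le15+18\,\Gamma_M(\pi)/\eta$.*
3. *For $0\le\lambda\le\eta/2$, $\ \mathbb E_M^\pi e^{\lambda X}\le1+\lambda\big(V_M(s_1)+C\Gamma_M(\pi)+C\eta\big)$.*

**Lemma 2** (Trajectory distance). *For environments $E,F$ and a policy $\pi$, let $\Lambda=\sum_th^2(E_t,F_t)$. Then*
$$\tfrac13\,\mathbb E_E^\pi\min\{1,\Lambda\}\le H_\pi^2(E,F)\le66\,\mathbb E^\pi_E\min\{1,\Lambda\}.$$

**Lemma 3** (Change of measure). *Let $M,M'$ be models and suppose $\Gamma_M(\pi)\le2\eta$. Then:*

1. *Some policy $\pi'$ satisfies $\mathbb E_{M'}^{\pi'}X\le\mathbb E_M^\pi X+CH_{\pi'}(M,M')$.*
2. *$\mathbb E^\pi_{M'}X\le\mathbb E^\pi_MX+C\eta+CH^2_\pi(M,M')/\eta$.*

For the next two lemmas, let $(\pi_z)$ be the exploration policies of $\widehat M$, let $M$ be any model, and put
$$W=\sum_{z\in Z}H^2_{\pi_z}(\widehat M,M).$$

**Lemma 4** (Horizon-free cover). *Every $z$ has $\Gamma_{\widehat M}(\pi_z)\le2\eta$, and every policy $\pi$ satisfies*
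$$H_\pi^2(\widehat M,M)\lesssim\big(1+\Gamma_{\widehat M}(\pi)/\eta\big)W.$$

*Proof.* All gaps and expectations here refer to $\widehat M$. Suppose $p_z>0$. An *excursion* starts just after $z$ is chosen, and follows $\sigma_z$ until $z$ is chosen again or the interval ends. Let $r$ be its probability of choosing $z$ again. Let $\kappa$ be its expected total gap, including that of the new choice of $z$.

Since $\sigma_z$ is stationary and feasible in (2),
$$v_z=\frac{\mathbb P^{\sigma_z}(N_z\ge1)}{1-r}\le\frac{p_z}{1-r},\qquad v_z\kappa\le\Gamma(\sigma_z)\le\eta.$$
The first relation gives $r\ge1-1/n_z$. Hence
$$\Gamma(\pi_z)\le\eta+p_z(n_z-1)\kappa\le2\eta,\qquad\mathbb P^{\pi_z}(N_z\ge n_z)=p_zr^{n_z-1}\ge p_z/3.$$

Now let $b=1+\Gamma(\pi)/\eta$. The policy that runs $\pi$ with probability $1/b$, and is greedy otherwise, is feasible in (2). So $\mathbb P^\pi(N_z\ge1)\le bp_z$ and $\mathbb E^\pi N_z\le bv_z\le2bp_zn_z$. For every $\theta\ge0$ it follows that
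$$\mathbb E^\pi\min\{1,\theta N_z\}\le2bp_z\min\{1,\theta n_z\}\le6b\,\mathbb E^{\pi_z}\min\{1,\theta N_z\}.\tag{3}$$
If $p_z=0$, then $\Gamma(\pi_z)=0$ and the left side of (3) vanishes, so the outer inequality still holds.

Take $\theta_z=h^2(\widehat M(z),M(z))$, so that $\Lambda=\sum_z\theta_zN_z$. By (3) and both sides of Lemma 2,
$$H_\pi^2(\widehat M,M)\lesssim\sum_z\mathbb E^\pi\min\{1,\theta_zN_z\}\lesssim b\sum_z\mathbb E^{\pi_z}\min\{1,\Lambda\}\lesssim bW.\qquad\blacksquare$$

**Lemma 5.** *Every $z$ satisfies $\Gamma_M(\pi_z)\lesssim\eta+W/\eta$.*

*Proof.* Since $\Gamma_{\widehat M}(\pi_z)\le2\eta$, Lemma 3(2), applied from $\widehat M$ to $M$, gives
$$\mathbb E_M^{\pi_z}X\le V_{\widehat M}(s_1)+C\eta+CW/\eta.$$

Next apply Lemma 3(1), from $M$ to $\widehat M$, to a greedy policy of $M$. Let $\Gamma'=\Gamma_{\widehat M}(\pi')$ for the resulting policy $\pi'$. It is finite by Lemma 1. By Lemma 4 and the AM–GM inequality,
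$$V_{\widehat M}(s_1)+\Gamma'\le V_M(s_1)+C\sqrt{(\eta+\Gamma')\frac W\eta}\le V_M(s_1)+\eta+\Gamma'+\frac{C^2W}{4\eta}.$$
Cancel $\Gamma'$ and combine the two displays. $\blacksquare$

We turn to the voting rule. Its guarantee is deterministic.

**Lemma 6** (Voting). *Run Predict and Update for $J$ rounds on arbitrary sequences of length at most $n$. For the sequence of round $j$, let $\phi_j(M)=\min\{1,\sum_th^2(q_t,M(z_t))\}$. Then every model $M$ satisfies*
$$\sum_j\phi_j(\widehat M_j)\le200\sum_j\phi_j(M)+D\big(3+\log(1+n)\big).$$

*Proof.* Round $j$ inserts total weight exactly $\phi_j(\widehat M_j)\le1$. We bound the cancelled and the surviving weight separately.

Call a ball in list $z$ *wrong* if $M(z)$ is farther from its center than its radius. A wrong ball created from $(z_t,q_t)$ has weight at most $d_t^2\le100\,h^2(q_t,M(z_t))$. So round $j$ inserts wrong weight at most $100\,\phi_j(M)$. By the triangle inequality, at least one of any two conflicting balls is wrong. The total cancelled weight is therefore at most $200\sum_j\phi_j(M)$.

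Consider two survivors in list $z$, with centers $q',q$ and radii $r',r$, created in rounds $j'<j$. At the start of round $j$, the first was present and did not conflict with the smallest ball in the list. Hence $h(q',\widehat M_j(z))\le2r'$. The two survivors do not conflict either, so
$$10r=h(q,\widehat M_j(z))\le(r+r')+2r',$$
and $r\le r'/3$.

Index the rounds that have survivors in list $z$ by $i=0,1,\dots$. Radii are at most $\sqrt2/10$, and a ball of radius $r$ has weight at most $100r^2$. The $i$-th such round thus leaves weight at most $\min\{1,2n9^{-i}\}$. These terms sum to at most $3+\log(1+n)$. Summing over the $D$ lists finishes the proof. $\blacksquare$

**Lemma 7** (One interval). *Condition on the history before a rehearsal, including the current context $c$ and state. Let $M=f^\star(\cdot\mid c,\cdot)$, let $\pi$ be the policy selected in step 4, and put $\mathrm{err}=\mathbb E\,H_\pi^2(Q,M)$. Then*
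$$\mathbb E\,\Gamma_M(\pi)\lesssim\eta+D\cdot\mathrm{err}/\eta.$$

*Proof.* Given $\widehat M_j$ and $\pi^j$, simulation $j$ has law $\mathbb P_Q^{\pi^j}$. Lemma 2 gives
$$\mathbb E\,H^2_{\pi^j}(Q,\widehat M_j)\le66\,\mathbb E\,\phi_j(\widehat M_j),\qquad\mathbb E\,\phi_j(M)\le3\,\mathbb E\,H^2_{\pi^j}(Q,M).$$

Let $n$ be the length of the longest simulation. By Lemma 1 and Jensen's inequality,
$$3+\mathbb E\log(1+n)\le3+\log\Big(1+\frac{JB}{\eta\epsilon}\Big)\lesssim\log\frac{DB}{\eta\epsilon}.$$
Lemma 6, the triangle inequality through $Q$, and the choice of $J$ now yield
$$\frac1J\sum_j\mathbb E\,H^2_{\pi^j}(\widehat M_j,M)\lesssim\mathrm{err}+\frac{\eta^2}D.$$

Let $W_j$ be the quantity $W$ for $\widehat M_j$. The pair defining $\pi^j$ is uniform, so the $j$-th expectation on the left equals $\mathbb EW_j/D$. Averaging Lemma 5 over $j$ proves the claim. $\blacksquare$

**High probability event.** An *epoch* is a maximal run of real intervals with the same $\beta$, and hence the same $L$ and $\eta$. For interval $m$, write $B_m$ for its scale, $X_m$ for its cost, $V_m$ for its optimal expected cost in the true model, and $\mathrm{err}_m$ for the quantity in Lemma 7.

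Let $\xi=\epsilon T_\star$, and let $\bar B$ be the power of two in $[16(B_\star+\xi),32(B_\star+\xi))$. Call interval $m$ *regular* if $B_m\le\bar B$. The regular intervals form an initial part of each epoch. Let $\Omega$ be the event that the following hold.

1. For every $m$, $\sum_{i\le m}\mathrm{err}_i\le5\beta$, where $\beta$ is the value used in interval $m$.
2. For every prefix $I$ of the regular intervals of an epoch,
$$\sum_{m\in I}B_m(X_m-V_m)\le C\sum_{m\in I}B_m\Big(\eta+\frac{D\,\mathrm{err}_m}\eta\Big)+\frac{2\bar B\beta}\eta.$$
3. For every prefix of the steps of an epoch, $\sum_t\ell_t\le(1+\eta)\sum_ty_t+2\beta/\eta$.

**Lemma 8.** *$\mathbb P(\Omega)\ge1-\delta$.*

On $\Omega$ the remaining argument is deterministic. The penalty for a quit pays for the optimal cost of the next interval. At scale $\bar B$ it overpays by a constant fraction, which limits the number of quits and stops the doubling. Write $V_k^\star=V^\star_{c_k}(s^k_{\rm init})$.

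**Lemma 9.** *On $\Omega$, every interval is regular. Take any prefix of the intervals of an epoch, and let $\mathcal K$ be the set of episodes that start in it. Its steps satisfy*
$$\sum_t(\ell_t+\epsilon)\le\sum_{k\in\mathcal K}V_k^\star+3\xi|\mathcal K|+C\bar B\sqrt{D\beta L}.$$

Theorem 4.1 follows by summing over epochs. Appendix A.2 proves both lemmas and completes this step.

## Appendix A: Proofs

### A.1 Proofs of Lemmas 1–3

**Proof of Lemma 1.**

*Part 1.* At most one coin in an interval lands heads. Thus $\eta\,\mathbb E\sum_tx_t\le1$, and the same holds for the remaining steps given any history. The quit penalty adds at most $1\le1/\eta$. The bound on the length follows from $x_t\ge\epsilon/B$.

*Part 2.* Index the decisions by $t$, including a final voluntary quit. Let $w_t\in[0,2]$ be the cost of decision $t$, including any quit penalty, and let $\gamma_t\ge0$ be its gap. Put $U_t=V_M(s_t)$, with $U_t=0$ after the interval ends. Let $\mathbb E_t$ condition on the history and decision $t$.

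Then $\mathbb E_t[w_t+U_{t+1}]=U_t+\gamma_t$. The variables $\zeta_t=w_t+U_{t+1}-U_t-\gamma_t$ are bounded martingale differences, and
$$X=V_M(s_1)+\sum_t\gamma_t+\sum_t\zeta_t.$$
The number of decisions has finite mean, so optional stopping applies.

Write $\Gamma=\Gamma_M(\pi)$. We have
$$\mathbb E_t\zeta_t^2\le\mathbb E_t(w_t+U_{t+1})^2-U_t^2\le\mathbb E_t[4w_t+U_{t+1}^2]-U_t^2.$$
Telescoping gives $\mathbb E(\sum_t\zeta_t)^2\le4\,\mathbb EX\le4(1+\Gamma)$.

The expected remaining gap is at most the expected remaining cost. By part 1,
$$\mathbb E\Big(\sum_t\gamma_t\Big)^2\le2\,\mathbb E\sum_t\gamma_t\,\mathbb E_t\sum_{u\ge t}\gamma_u\le\frac{4\Gamma}\eta.$$
Therefore $\mathbb EX^2\le3(1+4\Gamma/\eta+4+4\Gamma)\le15+18\Gamma/\eta$.

*Part 3.* Start from any history and count steps from there. Since $e^{\eta x}(1-\eta x)\le1$, the process
$$\exp\Big(\eta\sum_{i\le t}x_i\Big)\,\mathbb 1\{\text{no heads through step }t\}$$
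is a supermartingale. The last step and the penalty together cost at most $2$. By Theorem B.1, the remaining cost $X'$ satisfies $\mathbb P(X'>r+2)\le e^{-\eta r}$ for $r\ge0$. Hence $\mathbb Ee^{\eta X'/2}\le2e^\eta$.

When the accumulated cost first exceeds $1/\eta$, it is at most $1/\eta+2$. Applying the last bound at that time gives
$$\mathbb E\big[e^{\eta X/2}\,\mathbb 1\{X>1/\eta\}\big]\le9\,\mathbb P(X>1/\eta)\le9\eta^2\,\mathbb EX^2.$$

Let $\psi(x)=e^{\lambda x}-1-\lambda x$. For $0\le x\le1/\eta$ we have $\psi(x)\le\lambda^2x^2$. For all $x\ge0$, comparing power series gives $\psi(x)\le(2\lambda/\eta)^2e^{\eta x/2}$. So $\mathbb E\psi(X)\le37\lambda^2\,\mathbb EX^2\lesssim\lambda(\eta+\Gamma)$ by part 2. Add $1+\lambda\mathbb EX=1+\lambda(V_M(s_1)+\Gamma)$ to conclude. $\blacksquare$

**Proof of Lemma 2.** Put $P=\mathbb P^\pi_E$, $P'=\mathbb P_F^\pi$ and $h_t=h(E_t,F_t)$.

For the lower bound, define the environment $\widetilde E_t=\sqrt{E_tF_t}/(1-h_t^2/2)$, choosing it arbitrarily if $h_t^2=2$. On every trajectory,
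$$\sqrt{PP'}=\mathbb P_{\widetilde E}^\pi\prod_t(1-h_t^2/2)\le\frac{\mathbb P^\pi_{\widetilde E}}{1+\Lambda/2}.$$
Multiplying by $1+\Lambda/2$ and summing over trajectories gives
$$\sum\sqrt{PP'}\,\Lambda\le2-2\sum\sqrt{PP'}=H_\pi^2(E,F).$$
Now multiply $P\le2\sqrt{PP'}+(\sqrt P-\sqrt{P'})^2$ by $\min\{1,\Lambda\}$ and sum.

For the upper bound, let $F'_t=F_t$ if $\sum_{i<t}h_i^2<1$, and let $F'_t=E_t$ otherwise. Then $\sum_th^2(E_t,F_t')\le3\min\{1,\Lambda\}$. Decisions and coins have the same conditional laws in both environments, so Theorem 2.1 gives
$$H_\pi^2(E,F')\le21\,\mathbb E_P\min\{1,\Lambda\}.$$

The laws $\mathbb P^\pi_{F'}$ and $P'$ agree on trajectories with $\Lambda<1$. They therefore give the same mass to $\{\Lambda\ge1\}$. Splitting the sum defining the distance, and using (1),
$$H_\pi^2(E,F)\le H_\pi^2(E,F')+P(\Lambda\ge1)+\mathbb P^\pi_{F'}(\Lambda\ge1)\le3H^2_\pi(E,F')+3P(\Lambda\ge1).$$
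This is at most $66\,\mathbb E_P\min\{1,\Lambda\}$. $\blacksquare$

**Proof of Lemma 3.** Let $\pi'$ follow $\pi$, except that it quits at the first decision $t$ at which
$$\prod_{i<t}M'(o_i\mid z_i)\ge2\prod_{i<t}M(o_i\mid z_i).$$
Let $\mathcal A$ be the event that this rule fires. Put $P=\mathbb P_M^{\pi'}$, $P'=\mathbb P^{\pi'}_{M'}$ and $H=h(P,P')$. On $\mathcal A$ we have $P'\ge2P$ pointwise, so
$$P(\mathcal A)\le P'(\mathcal A)\le(1-2^{-1/2})^{-2}H^2\le12H^2.$$

Couple $\pi'$ and $\pi$ until the rule fires. The cost of $\pi'$ exceeds that of $\pi$ by at most $\mathbb 1_{\mathcal A}$. With Lemma 1(2), this gives
$$\mathbb E_PX\le\mathbb E_M^\pi X+12H^2,\qquad\mathbb E_PX^2\lesssim1.$$

We also need a second moment under $P'$. If $X>r+2$ with $r\ge0$, then some action is played when the accumulated cost already exceeds $r$. Consider the histories that end with the first such decision. They describe disjoint events, each of which implies $X>r$. The rule has not fired on them, so each has $P'$-probability at most twice its $P$-probability. Hence $P'(X>r+2)\le2P(X>r)$, and $\mathbb E_{P'}X^2\lesssim1$.

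By Cauchy–Schwarz,
$$|\mathbb E_{P'}X-\mathbb E_PX|\le H\sqrt{2\mathbb E_PX^2+2\mathbb E_{P'}X^2}\lesssim H.$$
Since $H^2\le\sqrt2H$, part 1 follows.

For part 2, Lemma 1(1) gives $\mathbb E^\pi_{M'}X\le\mathbb E_{P'}X+2P'(\mathcal A)/\eta$. The trajectory of $\pi'$ is a function of that of $\pi$, so $H\le H_\pi(M,M')$. Finish with part 1 and $H\le\eta+H^2/\eta$. $\blacksquare$

### A.2 Proof of Theorem 4.1

**Proof of Lemma 8.**

*Item 1.* Let $\Phi_m=\prod_tq_t(o_t)/f^\star(o_t\mid c_t,z_t)$, with the product over the real steps of interval $m$. This is the likelihood ratio of its trajectory under $Q$ and under the true model $M$. Given the selected policy $\pi$, the mean of $\sqrt{\Phi_m}$ is $1-H_\pi^2(Q,M)/2$. Averaging over the rehearsal gives $1-\mathrm{err}_m/2$.

So $\prod_{i\le m}\sqrt{\Phi_i}\exp(\mathrm{err}_i/2)$ is a nonnegative supermartingale. By Theorem B.1, with probability at least $1-\delta/6$, all $m$ satisfy
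$$\sum_{i<m}\mathrm{err}_i\le\sum_{i<m}\log\frac1{\Phi_i}+2\log\frac6\delta\le\mathcal R(t)+2\log\frac6\delta\le3\beta.$$
Here $t$ counts the steps before interval $m$. The second inequality uses Assumptions 2 and 3, and the third uses step 1 of the algorithm. Finally, $\mathrm{err}_m\le2\le2\beta$.

*Item 2.* Fix a possible value of $\beta$. For the regular intervals of its epoch, take $\lambda_m=\eta B_m/(2\bar B)\le\eta/2$. By Lemmas 1(3) and 7,
$$\exp\Big(\lambda_m\big(X_m-V_m-C\eta-CD\,\mathrm{err}_m/\eta\big)\Big)$$
has conditional mean at most one. Theorem B.1 gives item 2 for this epoch, except with probability $e^{-\beta}$.

*Item 3.* Given $\ell_t$ and the past,
$$\mathbb E\,e^{-\eta y_t}=1-\ell_t(1-e^{-\eta})\le\exp\Big(-\frac{\eta\ell_t}{1+\eta}\Big).$$
Theorem B.1 gives item 3 for the epoch, except with probability $e^{-\beta}$.

The possible values are $\beta=2^i\log(6/\delta)$ for $i\ge0$. The total failure probability is at most $\delta/6+2\sum_{i\ge0}(\delta/6)^{2^i}\le\delta$. $\blacksquare$

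**Proof of Lemma 9.** Let $I$ be a prefix of the regular intervals of an epoch. Each scale is used for at most $L+K\le2L$ intervals, so $\sum_{m\in I}B_m\le4\bar BL$. Since $D\beta/\eta=\eta L$, items 1 and 2 of $\Omega$ give
$$\sum_{m\in I}B_mX_m\le\sum_{m\in I}B_mV_m+C_1\bar B\eta L.\tag{4}$$
The universal constant $C_1$ does not depend on $C_0$, provided $\eta\le1/2$. Fix $C_0=\max\{4,16C_1^2\}$. Then $\eta\le1/2$, $C_1\eta\le1/4$ and $L\ge4$.

Suppose interval $m$ starts at $s$ under context $c$. Following the optimal proper policy gives $\mathbb E\sum_tx_t\le(V_c^\star(s)+\xi)/B_m$. The probability of a forced quit is at most $\eta$ times this quantity. Quitting immediately is also allowed. Thus
$$B_mV_m\le\min\big\{B_m,\ (1+\eta)(V_c^\star(s)+\xi)\big\}\le\min\{B_m,\bar B/8\}.\tag{5}$$

The left side of (4) equals $Y=\sum_t(y_t+\epsilon)$ plus a penalty $B_m$ for each interval that ends by a quit. We match the terms $B_mV_m$ on the right as follows.

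- If interval $m$ starts episode $k$, its term is at most $(1+\eta)(V_k^\star+\xi)$.
- If it starts the epoch in the middle of an episode, its term is at most $2$.
- Otherwise interval $m-1$ ended by a quit. By (5), the term is at most that penalty $B_{m-1}$ plus the increment $B_m-B_{m-1}$. These increments sum to at most $\bar B-2$. If $B_{m-1}=\bar B$, the term is at most one eighth of the penalty.

Let $\bar G$ count the quits at scale $\bar B$ in $I$. We obtain
$$Y+\tfrac78\bar B\bar G\le(1+\eta)\sum_{k\in\mathcal K}(V_k^\star+\xi)+\bar B+C_1\bar B\eta L.\tag{6}$$
The right side is at most $\bar B(L/8+1+L/4)<\frac78\bar BL$. Hence $\bar G<L$ for every prefix. The scale therefore never doubles beyond $\bar B$, and every interval is regular.

By item 3 of $\Omega$, $\sum_t(\ell_t+\epsilon)\le(1+\eta)Y+2\eta L$. Substitute (6), and use
$$(1+\eta)^2\le1+3\eta\le3,\qquad\sum_{k\in\mathcal K}V_k^\star\le\bar BL,\qquad\eta L=\sqrt{D\beta L}\ge1.$$
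This gives the stated bound. $\blacksquare$

**Proof of Theorem 4.1.** Work on $\Omega$ and consider the end of any interval, after $t$ steps in total. The current $\beta$ is at most $2\beta_t$. The quantity $\sqrt{D\beta L}$ grows by a factor of at least $\sqrt2$ between epochs. Summing Lemma 9 over epochs gives
$$\sum_{i\le t}(\ell_i+\epsilon)-\sum_{k\text{ started}}V_k^\star\lesssim(B_\star+\xi)\big(\sqrt{DK\beta_t}+D\beta_t\big)+\xi K.\tag{7}$$

Since $\sqrt{DK\beta_t}\le K+D\beta_t$, it follows that
$$(\ell_{\min}+\epsilon)\,t\lesssim(B_\star+\xi)(K+D\beta_t).\tag{8}$$

As $\mathcal R$ is sublinear, (8) bounds $t$. So there are finitely many epochs. Each has at most $K+L\log_2\bar B$ intervals, and each interval ends almost surely. The algorithm therefore completes all episodes. Taking $t=T$ in (7) and (8) proves both bounds. $\blacksquare$

### A.3 Proofs of the corollaries

**Proof of Corollary 4.1.1.** Use the Bayesian predictive distribution for the uniform prior on $\mathcal F$. The product of its predictions is the average likelihood over $\mathcal F$, so $\mathcal R\equiv\log|\mathcal F|$. There is then a single epoch.

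For a context $c$, let $\bar T(c)\ge1$ bound the expected hitting time over all members of $\mathcal F$, all their proper stationary deterministic policies, and all starting states. There are finitely many such times, and each is finite. Use $\epsilon=1/(K\bar T(c))$ in episodes with context $c$.

Lemmas 1–7 concern one interval and are unaffected. Inequality (5) holds with $\xi=1/K$, so Lemmas 8 and 9 and inequality (7) hold with this $\xi$. The single epoch has finitely many intervals, so termination does not need (8). The claim follows from (7). $\blacksquare$

**Proof of Corollary 4.1.2.** The probabilities of $y$ are affine in a parameter from a cube of dimension $dD$. The probabilities of the next state are affine in a parameter from a product of simplices of dimension $dD|S|$. Use the Bayesian predictor with a uniform prior for each. This is the exponentially weighted method of Hazan et al. (2007), and we recall its analysis.

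Let $\Theta$ be either parameter set, let $n$ be its dimension, and fix $\theta\in\Theta$. The set $(1-a)\theta+a\Theta$ has prior mass $a^n$. On $T$ examples, each of its points has likelihood at least $(1-a)^T$ times that of $\theta$. Taking $a=1/(T+1)$ bounds the regret by $n\log(T+1)+1$.

Thus we may take $\mathcal R(T)=dD(|S|+1)\log(T+1)+2$. The step bound of Theorem 4.1 then makes $T$ polynomial in the listed parameters. So $D\beta_T=\widetilde O(d|S|^3|A|^2)$, and the regret bound follows. $\blacksquare$

### A.4 Proof of Theorem 4.2

**The class.** The states are a chain $1,\dots,|S|-1$ and a state $b$. Episodes start at state $1$. At $b$, every action has loss $1$, and reaches $g$ with probability $1/B_\star$ or otherwise stays at $b$. All other losses are zero. One action advances along the chain, and leads from its last state to $b$.

Let $m=\lfloor(|S|-1)(|A|-1)/2\rfloor$, which lies in $[D/9,D/2]$ for large $D$. Label $2m$ of the remaining pairs on the chain as *arms* $(u,\sigma)\in[m]\times\{\pm1\}$. A leftover pair, if any, leads to $b$. Set
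$$n=\lfloor N/m\rfloor\ge\sqrt N,\qquad t_0=\lceil8K/m\rceil\le\frac{9K}m\le\frac K2,\qquad\alpha=\sqrt{\frac{\log n}{8t_0}}\le\frac12.$$

A context is a matrix $c\in\{\pm1\}^{m\times n}$. Every arm leads to $g$ or to $b$. In the member of $\mathcal F$ indexed by $(u,v)\in[m]\times[n]$, arm $(u,\sigma)$ reaches $g$ with probability $\frac12+\alpha\sigma c_{u,v}$. Arms of other groups reach it with probability $\frac12$. All optimal values are at most $B_\star$, and the optimal value at state $1$ is $B_\star(\frac12-\alpha)$.

As in Chase et al. (2025), the adversary starts with uniformly random rows. It redraws row $u$ only after an episode in which an arm of group $u$ was played.

**The special group is rarely played.** Let $K_u$ count the plays of group $u$. In the reference problem where all arms have probability $\frac12$, some $u$ has $\mathbb EK_u\le K/m$. For this $u$, Markov's inequality gives $\mathbb P(K_u\ge t_0)\le1/8$.

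At the $i$-th play of group $u$, let $c^{(i)}$ be row $u$. Let $r_i=\sigma$ if the played arm $(u,\sigma)$ reaches $g$, and $r_i=-\sigma$ otherwise. In member $(u,v)$,
$$\mathbb P(r_i=1\mid c^{(i)})=\tfrac12+\alpha c_v^{(i)}$$
for either choice of $\sigma$. The pairs $(c^{(i)},r_i)$ can therefore be drawn i.i.d. in advance. The event $\{K_u\ge t_0\}$ depends only on the first $t_0$ pairs and on independent randomness whose law is the same as in the reference problem.

For uniformly random $v$, these $t_0$ pairs have density
$$\frac1n\sum_{v=1}^n\prod_{i\le t_0}\big(1+2\alpha r_ic_v^{(i)}\big)$$
with respect to their reference law. Under that law, the $n$ products are independent and have mean one. The variance of the density is thus
$$\frac{(1+4\alpha^2)^{t_0}-1}n\le n^{-1/2}.$$
The total variation distance is at most $n^{-1/4}/2\le1/8$, because $n\ge D$ is large. Consequently, some member $(u,v)$ has $\mathbb P(K_u\ge t_0)\le1/4$.

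**Regret.** Fix this member. Condition on the past and on the pair by which an episode leaves the chain. The episode's expected regret is nonnegative, and is at least $\alpha B_\star$ unless that pair belongs to group $u$. Its loss has conditional variance at most $2B_\star^2$.

By Chebyshev's inequality for the resulting martingale, with probability at least $7/9$,
$$R_K\ge\alpha B_\star(K-K_u)-3B_\star\sqrt K.$$
Combining the two events, with probability at least $1/2$,
$$R_K\ge B_\star\sqrt K\left(\frac12\sqrt{\frac{m\log n}{72}}-3\right)\gtrsim B_\star\sqrt{DK\log N},$$
where the last step uses that $D$ is large. $\blacksquare$

## Appendix B: Concentration inequalities

**Theorem B.1** (Ville's inequality). *If $(Y_n)_{n\ge0}$ is a nonnegative supermartingale with $Y_0=1$, then $\mathbb P(\sup_nY_n\ge e^r)\le e^{-r}$ for every $r\ge0$.*
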